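\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\B}{\boldsymbol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bbeta}{\boldsymbol\beta}
\newcommand{\beps}{\boldsymbol\epsilon}
\newcommand{\bff}{\mathbf{f}}

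\title{Fusing Categorical Levels under Arbitrary Confounding:\\ Sharp Recovery in Polynomial Time for Generic Cluster Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear regression on categorical predictors with many levels, whose coefficients take a bounded number of nonzero values. Existing guarantees for finding the clusters of levels limit the overlap between predictors. They also concern either a mixed integer program or a stationary point that an algorithm may never reach. We show that both obstacles disappear unless the cluster values satisfy an additive coincidence, which happens only on a finite union of hyperplanes. Away from these hyperplanes, for any number of predictors and on every design, including singular ones, we determine the critical noise level for exact cluster recovery with its sharp constant. We attain it in polynomial time by linear programming. The only further requirement is that no rival model with as few clusters nearly coincides with the true one. We also give a polynomial-time fused estimator with prediction error of order $\sigma^2(\log q+u)/n$ on every design, where $q$ is the number of predictors and $u$ counts only the rarely observed levels of the active ones. Such a bound fails at every point of the exceptional hyperplanes.
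\end{abstract}

\section{Introduction}

Categorical predictors with many levels are seldom crossed at random. Workers are observed at one or two firms and patients at nearby hospitals, so the level of one predictor may nearly determine the level of another. In the additive model
\begin{equation}\label{eq:model}
y_i=\alpha+\sum_{j=1}^q\sum_{k=1}^{p_j}\theta_{j,k}\,\mathbb{I}\big(C_j^{(i)}=k\big)+\epsilon_i,\qquad i=1,\ldots,n,
\end{equation}
such confounding leaves many coefficients poorly determined or unidentified. A standard way to simplify the model is \emph{fusion}, in which the levels of each predictor are grouped into a few clusters with a common coefficient.

Three questions about fusion are basic. How much does it reduce the prediction error? Up to what noise level can the clusters be recovered? Can this be done without searching through exponentially many partitions? We answer all three, for arbitrary designs, when the number of nonzero clusters is bounded and their values are generic.

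The mechanism is visible with two predictors whose effects lie in $\{0,a_1\}$ and $\{0,a_2\}$, with $a_1,a_2>0$. Suppose that a level of the first is only ever observed together with a level of the second. Least squares identifies just the sum of their coefficients. Unless $a_1=a_2$, however, the four possible sums are distinct, and the sum determines both. Discreteness can therefore do the work usually assigned to an eigenvalue condition. The difficulty is to use it when the values are unknown, the levels overlap in an arbitrary way, and a single observation is far too noisy to reveal its own mean.

\subsection{Related Work}

\noindent\textbf{Fusion of categorical levels.} Convex fusion penalties were proposed by \citet{bondell} and \citet{gertheiss}. The nonconvex SCOPE estimator of \citet{scope} has optimal order of separation for one predictor. For several predictors, its theory shows that the oracle fit is a blockwise optimum. \citet{wang} analyse a mixed integer program (MIP) that groups the coefficients of general predictors.

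Our starting point is \citet{behdin}, who penalise the number of clusters and the number of nonzero coefficients. They prove prediction bounds of order $\sigma^2s^*\log(p)/n$ and $\sigma^2K^*p_{\max}\log(eq)/n$. Here $s^*$ counts nonzero coefficients, $K^*$ counts nonzero clusters, $p=\sum_jp_j$ and $p_{\max}=\max_jp_j$. Neither rate is below $\sigma^2s^*/n$, which least squares on the true support achieves without any fusion. They also prove cluster recovery under a condition that they derive from an eigenvalue-type assumption. These guarantees concern the global optimum of a MIP, which is computed by dynamic programming for one predictor and by branch-and-bound for several. For general sparse regression, \citet{zwj} show, under a complexity assumption, that efficient sparse estimators cannot dispense with eigenvalue conditions.

\smallskip
\noindent\textbf{Sums of discrete signals.} It is well known that generic weights make discrete signals identifiable from their sum. This underlies real interference alignment \citep{motahari} and finite-alphabet source separation. Our separation parameter is the analogue of the alphabet separation boundary of \citet{behr}, who study mixtures of step functions on a line.

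\smallskip
\noindent\textbf{Relaxations and sharp thresholds.} Our linear programs are built on the local marginal polytope \citep{wj,feldman}, with selected constraints of the type introduced by \citet{sherali}. \citet{lang} study the exactness of such relaxations on locally stable instances. Our analysis also uses the splitting of a sparse random set into small components \citep{beck} and averaging over layers \citep{baker}. That local errors govern exact recovery is familiar from random block models \citep{abbe}. Here we prove it for designs with no randomness or expansion.

\subsection{Summary of the Approach and Contributions}

We place the cluster values on a grid whose size does not depend on the data. For each grid point we solve a linear program that assigns levels to values. We then choose among the resulting clusterings by penalised least squares.

\smallskip
\noindent\textbf{Algorithms.} Our basic estimator solves a number of linear programs that is independent of $n$, $p$ and $q$, each with a number of variables linear in $n+p$. It selects and fuses predictors at the same time. Our refined estimator adds constraints on small sets of strongly overlapping levels and still runs in polynomial time.

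\smallskip
\noindent\textbf{Statistical theory.} Theorem~\ref{thm:pred} is an oracle inequality in which well-observed levels cost essentially nothing. Proposition~\ref{prop:lower} shows that genericity is exactly the condition under which this is possible on all designs. Our main result, Theorem~\ref{thm:sharp}, identifies a critical noise level $\sigma_*$ for each design and each generic model. Below $(1-\tau)\sigma_*$ the refined estimator finds the clusters, for any fixed $\tau>0$. Above $(1+\tau)\sigma_*$ no procedure can do so reliably, even with unlimited time and knowledge of the cluster values. Thus confounding creates no gap between the statistical and computational thresholds.

\smallskip
\noindent\textbf{Scope.} Our constants depend on a separation parameter that is exponentially small in the number of \emph{active} predictors. Some such dependence is unavoidable (Section~\ref{sec:suff}). The results are therefore aimed at bounded $K^*$, while $q$, $p$ and $s^*$ are unrestricted. They do not cover identical effect sizes in different predictors, as in the simulations of \citet{behdin}. The running time of the refined estimator has a large exponent, and we do not claim that it is practical.

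\smallskip
\noindent\textbf{Organisation.} Section~\ref{sec:form} defines the model class and the estimator. Section~\ref{sec:theory} states the guarantees, and Section~\ref{sec:alg} gives the linear programs. All proofs are in the Appendix.

\section{Problem Formulation and Proposed Methodology}\label{sec:form}

\subsection{Notation}

We index all levels by $v\in[p]$ and write $\cI_j$ for the levels of predictor $j$. Observation $i$ has level $v_j(i)\in\cI_j$. The set of observations at level $v$ is $\cJ_v$, and we assume $n_v=|\cJ_v|\ge1$. The matrix of dummy variables is $\B X\in\{0,1\}^{n\times p}$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

A \emph{clustering pattern} $\cG$ consists of a partition of each $\cI_j$. We put $K(\cG)=|\cG|-q$, the number of clusters beyond one per predictor. Let $U_\cG$ be the space of vectors $\B X\bbeta$ with $\bbeta$ constant on each cluster. It contains $\B1$ and has dimension at most $K(\cG)+1$. The projection onto it is $\B P_\cG$.

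A vector $\bbeta$ determines the pattern $\cG(\bbeta)$ of its equal coefficients. By adjusting the intercept, we may take one cluster of each predictor to have coefficient zero. A predictor is \emph{active} if it has at least two clusters.

\subsection{Generic Cluster Values}

\begin{definition}[Palette]
A \emph{palette} is a list $\cA=(\alpha;A_1,\ldots,A_g)$, where $\alpha\in\R$ and each $A_r\subset\R$ is a finite set containing $0$ and at least one other value. Its \emph{size} is $\sum_r(|A_r|-1)$. A \emph{profile} is a vector $\B a\in A_1\times\cdots\times A_g$, and its \emph{mean} is $m(\B a)=\alpha+\sum_ra_r$. The palette is \emph{$\Delta$-separated} if the means of distinct profiles differ by at least $\Delta$. It is \emph{resonant} if two distinct profiles have the same mean.
\end{definition}

The palette of a model $(\alpha,\bbeta)$ lists the coefficient values of its active predictors. Its size is $K(\cG(\bbeta))$. For an integer $K\ge1$ and $\Delta\in(0,1]$, let $\cM(K,\Delta)$ be the class of models whose palette has size at most $K$, is $\Delta$-separated, and has all its means in $[-1,1]$. The last requirement fixes the unit of measurement. The noise level is arbitrary in this unit and may grow with $n$.

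Membership of $\cM(K,\Delta)$ depends only on the cluster values. It involves neither the design nor the assignment of levels to clusters. With one active predictor, $\Delta$ is the usual minimum gap between coefficients.

\begin{proposition}\label{prop:generic}
Palettes of size $K$ are resonant only if their nonzero values lie on one of fewer than $3^K$ hyperplanes. If these values are independent with densities bounded by $\phi$, then the palette is $\Delta$-separated with probability at least $1-3^K\phi\Delta$.
\end{proposition}

\subsection{Estimator}\label{sec:est}

The inputs are the data, the noise level $\sigma$, the bounds $K$ and $\Delta$, an accuracy $\tau\in(0,1]$ and an error probability $\delta\in(0,1/2]$.

\begin{enumerate}
\item \emph{Cloning} \citep[see][]{tsybakov}. Draw $\B\zeta\sim\cN(\B0,\B I_n)$ and set $\B y'=\B y+\sigma\sqrt\tau\,\B\zeta$ and $\B y''=\B y-\sigma\B\zeta/\sqrt\tau$. Under Gaussian noise these vectors are independent, with noise variances $(1+\tau)\sigma^2$ and $(1+1/\tau)\sigma^2$.
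\item \emph{Listing.} Using $\B y'$, solve the linear programs of Section~\ref{sec:alg}. Each returns a pattern with $K(\cG)\le K$. Together with the pattern that has no active predictor, these form a list $\cL$. Its length $N$, counting repetitions, does not depend on $\B y$.
\item \emph{Selection.} Return
\begin{equation}\label{eq:select}
\widehat\cG\in\mathop{\mathrm{argmin}}_{\cG\in\cL}\ \|\B y''-\B P_\cG\B y''\|_2^2+3\Theta K(\cG),\qquad \hat\bff=\B P_{\widehat\cG}\,\B y'',
\end{equation}
where $\Theta=(1+1/\tau)\sigma^2\{2K+4+3\log(2N/\delta)\}$.
\end{enumerate}

The \emph{basic estimator} uses $\tau=1$ and the programs of Section~\ref{sec:basic}. The \emph{refined estimator} uses $\tau<1$ and those of Section~\ref{sec:refined}. Both return a model of the form~\eqref{eq:model} with at most $K$ nonzero clusters.

\section{Statistical Properties}\label{sec:theory}

\noindent\textbf{Model Setup.} We observe $\B y=\bff^*+\beps$, with $\beps\sim\cN(\B0,\sigma^2\B I_n)$. The vector $\bff^*$ and the design are fixed and arbitrary. As in \citet{behdin}, the approximation error of a pattern is $w(\cG)=\|\bff^*-\B P_\cG\bff^*\|_2^2/n$.

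\subsection{Prediction Error Bounds}

Put $\kappa=K/\Delta$, $\gamma=\Delta^2/(16K)$ and $n_0=72\sigma^2/\gamma^2$. Define
\[
u_j=\sum_{v\in\cI_j}e^{-n_v/n_0},\qquad u(\bbeta)=\sum_{j\text{ active in }\bbeta}u_j .
\]
Thus $u(\bbeta)$ is a soft count of the levels of active predictors that have fewer than about $n_0$ observations.

\begin{theorem}\label{thm:pred}
For every design and every $\bff^*$, with probability at least $1-\delta$ the basic estimator satisfies
\[
\frac{\|\bff^*-\hat\bff\|_2^2}{n}\lesssim\kappa^4\inf_{(\alpha,\bbeta)\in\cM(K,\Delta)}\left\{\frac{\|\bff^*-\alpha\B1-\B X\bbeta\|_2^2}{n}+\frac{\sigma^2}{n}\Big[\min\big\{u(\bbeta),\|\bbeta\|_0\log p\big\}+\log\frac{2q}{\delta}\Big]\right\}.
\]
\end{theorem}

Suppose that the true model lies in $\cM(K,\Delta)$ and that $\kappa$ is bounded. Since $u(\bbeta^*)\le K^*p_{\max}$, Theorem~\ref{thm:pred} gives both rates of \citet{behdin} in polynomial time. If each level of an active predictor has at least $n_0\log p$ observations, then $u(\bbeta^*)\le1$ and the rate is $\sigma^2\log(2q)/n$. The number of levels has disappeared, however the predictors are confounded.

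The next result shows that rare levels must be paid for, and that genericity cannot be dropped. Given a palette $\cA$ attached to distinct predictors $j_1,\ldots,j_g$, let $\cZ(\cA)$ be the set of vectors $\bbeta$ with $\beta_v\in A_r$ for $v\in\cI_{j_r}$, and $\beta_v=0$ elsewhere. Let $R(\cA)$ be the minimax value of $\E\|\hat\bff-\alpha\B1-\B X\bbeta\|_2^2$ over $\bbeta\in\cZ(\cA)$. We write $\bar\Phi$ for the standard normal upper tail.

\begin{proposition}\label{prop:lower}
\textbf{(1)} Let $\cA$ be $\Delta$-separated with means in $[-1,1]$. On every design and for every $r$,
\[
R(\cA)\ge\frac{\Delta^2}{2}\sum_{v\in\cI_{j_r}}n_v\,\bar\Phi\big(\sqrt{n_v}/\sigma\big)\gtrsim\Delta^2\sigma^2\sum_{v\in\cI_{j_r}:\,n_v\ge\sigma^2}e^{-n_v/\sigma^2}.
\]
\textbf{(2)} Let $\cA$ be resonant. There is $c=c(\cA,\sigma)>0$ with the following property. For all $k,D\ge1$, some design with $k+1$ levels per predictor and at least $D$ observations per level has $R(\cA)\ge ck$.
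\end{proposition}

\subsection{Cluster Recovery Guarantees}

\subsubsection{Preliminaries}

From now on $\bff^*=\alpha^*\B1+\B X\bbeta^*$ with $(\alpha^*,\bbeta^*)\in\cM(K,\Delta)$. The true palette is $\cA^*$, the true pattern is $\cG^*$, and $K^*=K(\cG^*)\ge1$. Let $V$ be the set of levels of the active predictors, and let $n_{\min}=\min_{v\in V}n_v$. Two quantities govern recovery.

\begin{definition}[Distance to the Nearest Rival]
Let $\rho^2=\min\{nw(\cG):\cG\ne\cG^*,\ K(\cG)\le K^*\}$.
\end{definition}

If $\rho\lesssim\sigma$, some model with a different pattern and no more clusters cannot be reliably distinguished from the truth. Moving one level to another cluster produces a rival, so
\begin{equation}\label{eq:rho}
\rho^2\le4n_{\min}.
\end{equation}

\begin{definition}[Critical Noise Level]
With $\B\zeta\sim\cN(\B0,\B I_n)$, define $\sigma_*$ by
\begin{equation}\label{eq:crit}
\frac1{\sigma_*}=2\,\E\max_{\bbeta\in\cZ(\cA^*),\ \bbeta\ne\bbeta^*}\frac{\B\zeta^\top\B X(\bbeta-\bbeta^*)}{\|\B X(\bbeta-\bbeta^*)\|_2^2}.
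\end{equation}
\end{definition}

Separation makes every denominator positive. At about the noise level $\sigma_*$, exhaustive least squares over $\cZ(\cA^*)$ starts to fail. That procedure is told the active predictors and their values, and it examines exponentially many assignments.

\subsubsection{Main result}

\begin{theorem}\label{thm:sharp}
Fix $K$, $\Delta$ and $\tau\in(0,1)$. The refined estimator runs in time polynomial in $n$ and $p$. There is $C=C(K,\Delta,\tau)$ such that the following hold for every design and every model as above with $n_{\min}\ge C\sigma^2\log(1/\delta)$.
\begin{enumerate}
\item[\textbf{(a)}] If $\sigma\le(1-\tau)\sigma_*$, then with probability at least $1-\delta$,
\[
\cG^*\in\cL,\qquad K(\widehat\cG)\le K^*,\qquad\|\hat\bff-\bff^*\|_2^2\le C\sigma^2\log(2q/\delta).
\]
\item[\textbf{(b)}] If in addition $\rho^2>C\sigma^2\log(2q/\delta)$, then $\widehat\cG=\cG^*$ on the same event.
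\item[\textbf{(c)}] Let $\sigma\ge(1+\tau)\sigma_*$, and let $\widetilde\cG$ be any estimator, possibly depending on $\cA^*$ and the active predictors. There is $\bbeta\in\cZ(\cA^*)$, differing from $\bbeta^*$ in at most $\tau|V|$ levels, with $\p_{\bbeta}\{\widetilde\cG=\cG(\bbeta)\}\le\delta$.
\end{enumerate}
\end{theorem}

\begin{remark}
Consider a sequence of problems with $q$ bounded. Distinguishing the truth from its nearest rival with vanishing error requires $\rho/\sigma\to\infty$. By~\eqref{eq:rho}, this necessary condition implies both side conditions of the theorem, for some $\delta\to0$. So $\sigma_*$ is both the statistical and the computational threshold, with no further assumption on the designs. For growing $q$, the same holds if $\rho^2/(\sigma^2\log q)\to\infty$.
\end{remark}

\begin{remark}
Part (a) does not need the pattern to be identifiable. It applies, for example, when two active predictors are copies of each other. The list has length $O(q^K)$, whatever the number of levels.
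\end{remark}

\subsubsection{Sufficient Conditions}\label{sec:suff}

Level counts alone bound the critical noise level from below.

\begin{proposition}\label{prop:crit}
On every design, $\sigma_*^2\gtrsim n_{\min}\Delta^2/(K\log p)$.
\end{proposition}

If the sharp constant is not needed, the basic estimator suffices, under a single condition.

\begin{corollary}\label{cor:rec}
If $\rho^2\ge c_0\kappa^4\sigma^2\log(p/\delta)$ for a large enough universal constant $c_0$, then the basic estimator satisfies $\p(\widehat\cG=\cG^*)\ge1-\delta$.
\end{corollary}

\begin{example}
Take two predictors with values $\{0,a_1\}$ and $\{0,a_2\}$, where $0<a_1<a_2\le1/2$. Then $\Delta=\min(a_1,a_2-a_1)$. The design has one $2\times2$ block in which all four profiles occur. It also has $k$ pairs of levels that are observed only with each other, each with profile $(a_1,0)$. Every cell has $D$ observations. The matrix $\B X$ has $k$ null vectors with two nonzero entries each, so every sparse eigenvalue condition fails.

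Suppose that a fit with $K(\cG)\le2$ errs by less than $\Delta/2$ in every cell. It takes four distinct values on the block, so each predictor has exactly two clusters. Every other cell shares its fitted value with a cell of the block, and hence shares its true profile. Thus $\cG=\cG^*$, which shows that $\rho^2\ge D\Delta^2/4$.

Each ratio in~\eqref{eq:crit} is a weighted average of ratios for changes within one pair or within the block. There are $O(k)$ of these. All have variance at most $1/(D\Delta^2)$, and $k$ independent ones attain it. Hence $\sigma_*^2\sim D\Delta^2/(8\log k)$ as $k\to\infty$.
\end{example}

For any palette, confounding $k$ groups of $g$ levels in this way gives $\sigma_*^2\lesssim D\Delta^2/\log k$, where $\Delta$ is the smallest gap between profile means. So the dependence on $\Delta$ in Proposition~\ref{prop:crit} cannot be improved.

\subsubsection{Comparison with Existing Results}

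Theorem 3 of \citet{behdin} assumes that the nonzero clusters have comparable sizes. It also assumes $nw(\cG)\gtrsim\mathcal E(\cG)\sigma^2\log p$ for sparse patterns, where $\mathcal E(\cG)$ counts misplaced levels. \citet{wang} use a similar condition. For several predictors, \citet{behdin} verify their condition when the predictors are independent and uniform and $s^*$ is bounded.

Corollary~\ref{cor:rec} has no factor $\mathcal E(\cG)$ and needs no balance among cluster sizes or level counts. When both it and their theorem apply, it finds the pattern of their MIP solution in polynomial time, with high probability. Their results, on the other hand, allow resonant values and growing $K^*$.

For one balanced predictor with two clusters a distance $\Delta$ apart, the argument in the example gives $\sigma_*^2\sim n\Delta^2/(8p\log p)$. This agrees with the separation rate of \citet{scope} and \citet{behdin}. Theorem~\ref{thm:sharp} extends it, with its exact constant, to arbitrary designs.

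\section{Algorithms}\label{sec:alg}

We count arithmetic operations and treat a linear program of polynomial size as solvable in polynomial time.

For $\eta\le\Delta/4$, the \emph{$\eta$-grid} consists of the palettes of size at most $K$, with $1\le g\le q$, that have the following properties: all entries are multiples of $\eta/(K+1)$, the palette is $(3\Delta/4)$-separated, and its means lie in $[-3/2,3/2]$. There are at most $(cK/\eta)^{K+1}$ such palettes, for a universal $c$, and each has at most $5/\Delta$ profiles. Rounding the entries of a palette from $\cM(K,\Delta)$ with $g\ge1$ moves each mean by at most $\eta/2$, and so gives a member of the grid.

\subsection{A Linear Programming Formulation}\label{sec:basic}

Fix a palette in the $(\Delta/4)$-grid, and call its indices $r\in[g]$ \emph{slots}. The variable $x_{rj}$ indicates that predictor $j$ fills slot $r$. The variable $z_{rvb}$ indicates that level $v$ receives the value $b\in A_r$ in that slot. The variable $\mu_i(\B a)$ indicates that observation $i$ has profile $\B a$. Relaxing integrality gives
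\begin{align}
\min_{\B\mu,\B x,\B z\ge0}\quad&\sum_{i=1}^n\sum_{\B a}\mu_i(\B a)\big(y_i'-m(\B a)\big)^2+\lambda\,\Pi(\B x,\B z)\label{eq:lp1}\\
\text{s.t.}\quad&\sum\nolimits_jx_{rj}=1&&\forall r,\nonumber\\
&\sum\nolimits_{b\in A_r}z_{rvb}=x_{rj}&&\forall r,\ j,\ v\in\cI_j,\nonumber\\
&\sum\nolimits_{\B a:\,a_r=b}\mu_i(\B a)=\sum\nolimits_jz_{r,v_j(i),b}&&\forall i,\ r,\ b\in A_r.\nonumber
\end{align}
Here $\lambda=36\sigma^2/\gamma$. We solve the program once with each of the penalties
\[
\Pi=K\sum_{r,j}u_jx_{rj}\qquad\text{and}\qquad\Pi=\log(p)\sum_{r,v}\sum_{b\ne0}z_{rvb}.
\]
It has $O(n/\Delta+Kp)$ variables. Unlike a Big-M relaxation, it averages the losses of the profiles instead of taking the loss of an average. Errors in different predictors can then cancel only within a single profile, and separation limits such cancellation.

To round the solution, let $\cH_r$ be the set of choices $h$ of a predictor $j$ and a map $\cI_j\to A_r$. We also view $h$ as a vector in $\R^n$. Put $c_r(h)=\sum_i\mu_i\{a_r\ne h_i\}$. We choose $\hat h_r\in\cH_r$, on distinct predictors, to minimise $\sum_rc_r(\hat h_r)$. For each pair $(r,j)$ the best map is found level by level, and the predictors are then assigned by minimum-cost bipartite matching. The pattern of $(\hat h_1,\ldots,\hat h_g)$ is added to $\cL$.

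\subsection{A Locally Strengthened Formulation}\label{sec:refined}

Set
\begin{equation}\label{eq:const}
\ell=\lceil120K/(\tau\Delta^2)\rceil,\qquad t=16K\ell^2,\qquad\Lambda=(K\ell)^{\ell+1}.
\end{equation}
We go through every palette in the $(1/\ell)$-grid and every way of attaching it to distinct predictors $j_1,\ldots,j_g$. In this subsection $V$ denotes the levels of these predictors, and $V_i\subseteq V$ denotes the $g$ levels of observation $i$. Define matrices indexed by $V$:
\[
W_{uv}=|\cJ_u\cap\cJ_v|/n_u,\qquad\B H_r=(\ell\B W)^r,\qquad\B H=\B H_{\ell+1}.
\]

\begin{definition}[Cores and Halos]
Level $b$ \emph{reaches} level $u$ if $H_{ub}\ge1/(2t)$. Two levels are \emph{adjacent} if they reach a common level. A \emph{core} is a nonempty set $T$ of at most $t$ levels that is connected under adjacency. Its \emph{halo} is $S(T)=\{u:(\B H\B1_T)_u\ge1\}$.
\end{definition}

Let $\cS$ consist of all single levels and all halos with at most $2\ell^2t\Lambda\log(ep)$ levels. We use a distribution $\mu_i$ on the assignments of values to $V_i$, that is, on profiles. For each $S\in\cS$ we also use a distribution $\mu_S$ on the assignments of values to $S$. The program is
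\begin{equation}\label{eq:lp2}
\min\ \sum_{i=1}^n\sum_{\B a}\mu_i(\B a)\big(y_i'-m(\B a)\big)^2\quad\text{s.t. $\mu_i$ and $\mu_S$ have equal marginals on $V_i\cap S$},\ \ \forall i,S.
\end{equation}
Each level $v$ receives a most probable value under $\mu_{\{v\}}$, and the resulting pattern is added to $\cL$.

There are at most $p^t$ cores. Each $S\in\cS$ has at most $(K+1)^{|S|}$ assignments, which is polynomial in $p$. The number of programs is at most $q^K(cK\ell)^{K+1}$. This proves the claim about running time in Theorem~\ref{thm:sharp}.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section*{Proofs and Technical Details}

We use the following standard Gaussian facts \citep[see][]{blm}.
\begin{itemize}
\item For $x\ge0$, $\p(|Z|>x)\le e^{-x^2/2}$ when $Z$ is standard normal, and $\p(\chi_k^2>2k+3x)\le e^{-x}$.
\item An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/(2L^2)}$. The same bound holds for falling short by $x$.
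\item If $Z_1,\ldots,Z_k$ are jointly Gaussian standard normals with pairwise correlations at most $\theta\in[0,1)$, then $\E\max_lZ_l\ge(1-o(1))\sqrt{2(1-\theta)\log k}$ as $k\to\infty$. This follows from the Sudakov--Fernique inequality.
\end{itemize}

\section{The Selection Step}

The next lemma is a simple case of Gaussian model selection \citep{birge}.

\begin{lemma}\label{lem:select}
Conditionally on $\B y'$, the following hold with probability at least $1-\delta/2$. First,
\[
nw(\widehat\cG)\le\|\hat\bff-\bff^*\|_2^2\le4\min_{\cG\in\cL}nw(\cG)+6(K+1)\Theta .
\]
Second, if some $\cG\in\cL$ has $w(\cG)=0$, then $K(\widehat\cG)\le K(\cG)$.
\end{lemma}

\begin{proof}
Let $\beps''=\B y''-\bff^*$, which is independent of $\cL$. Each space $U_\cG+\R\bff^*$ has dimension at most $K+2$. With probability at least $1-\delta/2$, the projection of $\beps''$ onto each of them has squared norm at most $\Theta$. Then, for $\bff\in U_\cG$ and $x=\|\bff-\bff^*\|_2^2$, the difference $\|\B y''-\bff\|_2^2-\|\beps''\|_2^2$ lies within $2\sqrt{\Theta x}$ of $x$.

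Compare $\hat\bff$ with $\B P_\cG\bff^*$ in~\eqref{eq:select} and use $x-2\sqrt{\Theta x}\ge x/2-2\Theta$. For every $\cG\in\cL$,
\[
\tfrac12\|\hat\bff-\bff^*\|_2^2-2\Theta+3\Theta K(\widehat\cG)\le nw(\cG)+2\sqrt{\Theta nw(\cG)}+3\Theta K(\cG).
\]
The first claim follows from $2\sqrt{\Theta nw}\le nw+\Theta$ and $\hat\bff\in U_{\widehat\cG}$. If $w(\cG)=0$, the display gives $K(\widehat\cG)\le K(\cG)+2/3$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:pred} and Corollary~\ref{cor:rec}}

Fix $(\alpha,\bbeta)\in\cM(K,\Delta)$. Put $\bff^\circ=\alpha\B1+\B X\bbeta$ and $\B b=\bff^*-\bff^\circ$.

\begin{lemma}\label{lem:list}
With probability at least $1-\delta/2$, the list of the basic estimator contains a pattern $\cG$ with $K(\cG)\le K(\cG(\bbeta))$ and
\[
nw(\cG)\lesssim\kappa^4\Big(\|\B b\|_2^2+\sigma^2\min\{u(\bbeta),\|\bbeta\|_0\log p\}+\sigma^2\log(2q/\delta)\Big).
\]
\end{lemma}

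\begin{proof}
If $\bbeta$ has no active predictor, its own pattern is in the list. Otherwise, round its palette to the $(\Delta/4)$-grid, and let $h_r^\circ\in\cH_r$ be its rounded components.

For $h\in\cH_r$ on predictor $j$, define $\pi(h)$ according to the penalty in use. It is either $Ku_j$, or $\log p$ times the number of levels on which $h$ is nonzero. We use the penalty for which $\pi^\circ=\sum_r\pi(h_r^\circ)$ is smaller. Let $d_r(h)=|\{i:h_i\ne h_{r,i}^\circ\}|$ and $\beps'=\B y'-\bff^*\sim\cN(\B0,2\sigma^2\B I_n)$.

\smallskip
\noindent\textbf{Step 1: noise in one slot.} Since $\|h-h_r^\circ\|_2^2\le9d_r(h)$ and $2/\lambda=\gamma/(18\sigma^2)$,
\[
\E\exp\Big\{\frac2\lambda\big[\beps'^\top(h-h_r^\circ)-\gamma d_r(h)\big]\Big\}\le\exp\Big\{-\frac{\gamma^2d_r(h)}{36\sigma^2}\Big\}=e^{-2d_r(h)/n_0}.
\]
We claim that $\sum_{h\in\cH_r}e^{-\pi(h)-2d_r(h)/n_0}\le qe^K$. For a given predictor $j$, the sum factorises over its levels. At level $v$, all values but at most one disagree with $h_r^\circ$ on at least $n_v/2$ observations. For the first penalty, predictor $j$ therefore contributes at most $e^{-Ku_j}\prod_{v\in\cI_j}(1+Ke^{-n_v/n_0})\le1$. For the second, it contributes at most $(1+K/p)^{p_j}\le e^K$. This proves the claim.

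Let $L_0=K+\log(2Kq/\delta)$. By Markov's inequality, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:slot}
2\beps'^\top(h-h_r^\circ)\le2\gamma d_r(h)+\lambda\pi(h)+\lambda L_0\qquad\text{for all $r$ and all }h\in\cH_r .
\end{equation}

\noindent\textbf{Step 2: decoupling the slots.} Let $(\B\mu,\B x,\B z)$ solve~\eqref{eq:lp1}. Define a distribution $\nu_r$ on $\cH_r$ as follows. Draw $j$ with probability $x_{rj}$, and give each $v\in\cI_j$ the value $b$ with probability $z_{rvb}/x_{rj}$. The constraints say that $h_i$ under $\nu_r$ has the law of $a_r$ under $\mu_i$. Also, $\Pi=\sum_r\E_{\nu_r}\pi(h)$. Put $D=\sum_r\E_{\nu_r}d_r(h)=\sum_rc_r(h_r^\circ)$.

For a profile $\B a$ at observation $i$, let $s_i=\sum_r(a_r-h_{r,i}^\circ)$. Either $\B a$ is the profile of $h^\circ$ and $s_i=0$, or $|s_i|\ge3\Delta/4$. Let $e_i$ be $f_i^\circ$ minus its rounded version, so that $|e_i|\le\Delta/8$. The loss of $\B a$ exceeds that of the profile of $h^\circ$ by
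\[
s_i^2-2s_i(e_i+b_i+\epsilon_i')\ge\tfrac23s_i^2-2s_ib_i-2s_i\epsilon_i'\ge\tfrac13s_i^2-3b_i^2-2s_i\epsilon_i'.
\]
Moreover, $s_i^2/3\ge3\gamma\sum_r\mathbb I(a_r\ne h_{r,i}^\circ)$. Now average over $\mu_i$ and sum over $i$. The noise term is linear in $\B a$, so it depends only on the marginals. Since $h^\circ$ is feasible, optimality gives
\[
3\gamma D+\lambda\Pi\le3\|\B b\|_2^2+2\sum_r\E_{\nu_r}\beps'^\top(h-h_r^\circ)+\lambda\pi^\circ .
\]
By~\eqref{eq:slot}, $\gamma D\le3\|\B b\|_2^2+\lambda(\pi^\circ+KL_0)$.

\smallskip
\noindent\textbf{Step 3: rounding.} If $\hat h_{r,i}\ne h_{r,i}^\circ$, then $\mu_i\{a_r\ne\hat h_{r,i}\}+\mu_i\{a_r\ne h_{r,i}^\circ\}\ge1$. Hence
\[
\sum_rd_r(\hat h_r)\le\sum_r\big[c_r(\hat h_r)+c_r(h_r^\circ)\big]\le2D .
\]
The pattern $\cG$ of $\hat h$ has $K(\cG)\le K(\cG(\bbeta))$. Replace the rounded values and intercept in $\hat h$ by the original ones. This gives a vector in $U_\cG$ that differs from $\bff^\circ$ in at most $2D$ coordinates, each by at most $2$. So $nw(\cG)\le2\|\B b\|_2^2+16D$. The lemma follows because $\lambda/\gamma\lesssim\sigma^2K^2/\Delta^4$ and $KL_0\lesssim K^2\log(2q/\delta)$.
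\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pred}]
For the basic estimator, $\log N\lesssim K\log(2\kappa)$. Hence $(K+1)\Theta\lesssim\kappa^4\sigma^2\log(2q/\delta)$. Apply Lemma~\ref{lem:list} to a fixed model that attains the infimum up to a factor of two, and then apply Lemma~\ref{lem:select}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rec}]
By~\eqref{eq:rho}, $n_{\min}\ge n_0\log p$, so $u(\bbeta^*)\le1$. Lemma~\ref{lem:list}, applied to the true model, gives $\cG\in\cL$ with $K(\cG)\le K^*$ and $nw(\cG)<\rho^2$. Thus $\cG=\cG^*$. Lemma~\ref{lem:select} now gives $K(\widehat\cG)\le K^*$ and $nw(\widehat\cG)<\rho^2$, so $\widehat\cG=\cG^*$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}

Near the threshold, many levels carry unusually large noise. We show that these levels fall into small groups with little influence on each other. Any change of assignment, even a fractional one, can then be cut into pieces that lie inside halos. This one decomposition proves both the upper and the lower bound.

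\subsection{Preliminaries}

In this section, constants $c$ and $C$ depend only on $K$, $\Delta$ and $\tau$. Cores and halos refer to the true active predictors. We work with a noise level $s\le3\sigma_*/2$, chosen later, and with $\beps\sim\cN(\B0,s^2\B I_n)$. Define
\[
\omega_v=n_v/s^2,\qquad\omega(T)=\sum_{v\in T}\omega_v,\qquad\omega_{\min}=n_{\min}/s^2,\qquad\xi_v=\sum_{i\in\cJ_v}\epsilon_i .
\]
We assume that $\omega_{\min}$ exceeds a large constant.

A \emph{change} is a vector $\bbeta\in\cZ(\cA^*)$ other than $\bbeta^*$. Its \emph{support} is $F=\{v:\beta_v\ne\beta_v^*\}$, and its \emph{effect} is $\B d=\B X(\bbeta-\bbeta^*)$. If $V_i$ meets $F$, then $|d_i|\ge\Delta$. Otherwise $d_i=0$. The ranges of the sets $A_r^*$ sum to at most $2$. Hence
\begin{equation}\label{eq:change}
\sum_{v\in V_i}|\beta_v-\beta_v^*|\le2\quad\text{for all }i,\qquad\|\B d\|_2^2\ge\frac{\Delta^2}{K}\sum_{v\in F}n_v .
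\end{equation}

The matrix $\B W$ has unit diagonal and row sums $g\le K$, and $\omega_uW_{uv}=\omega_vW_{vu}$. So $\B H_r$ increases entrywise with $r$, and
\begin{equation}\label{eq:sums}
\sum_bH_{ub}\le\Lambda,\qquad\sum_uH_{ub}\le\sum_u\omega_uH_{ub}\le\Lambda\omega_b,\qquad|S(T)|\le\frac{\omega(S(T))}{\omega_{\min}}\le\frac{\Lambda\,\omega(T)}{\omega_{\min}} .
\end{equation}
Each level is thus reached by at most $2t\Lambda$ levels, and $b$ reaches at most $2t\Lambda\omega_b$ levels. So $b$ has at most $(2t\Lambda)^2\omega_b$ neighbours. Growing a core one neighbour at a time gives
\begin{equation}\label{eq:cores}
\big|\{\text{cores }T\ni b:\ \omega(T)\le x\}\big|\le\big(1+(2t\Lambda)^2x\big)^t .
\end{equation}

\begin{definition}[Scattered Set]
A set $B\subseteq V$ is \emph{scattered} if its connected components under adjacency have at most $t$ levels, and if for every $u\in V$,
\begin{equation}\label{eq:scatter}
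\sum_{b\in B:\ b\text{ does not reach }u}H_{ub}<\tfrac12 .
\end{equation}
\end{definition}

Every subset of a scattered set is scattered.

\subsection{The Noisy Levels Are Scattered}

Let $B_0=\{v\in V:|\xi_v|>n_v/\ell\}$. Let $M$ be the maximum of $2\beps^\top\B d/\|\B d\|_2^2$ over all changes.

\begin{lemma}\label{lem:event}
With probability at least $1-Ce^{-c\omega_{\min}}$, all of the following hold:
\begin{enumerate}
\item[(i)] $|M-s/\sigma_*|\le\tau/4$;
\item[(ii)] $|\xi_v|\le3n_v$ for all $v\in V$;
\item[(iii)] $\omega_v\le2\ell^2(\omega_{\min}+\log p)$ for all $v\in B_0$;
\item[(iv)] $B_0$ is scattered.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\E M=s/\sigma_*$. Every effect has norm at least $\Delta\sqrt{n_{\min}}$. So $M$ is a $2/(\Delta\sqrt{\omega_{\min}})$-Lipschitz function of $\beps/s$, which proves (i).

In particular, $\p(M\le2)\ge1/2$. Fix an active predictor $j$. For each $v\in\cI_j$, choose a change with support $\{v\}$. The effects are orthogonal and have norms at most $2\sqrt{n_v}$. Therefore
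\[
\tfrac12\le\p(M\le2)\le\prod_{v\in\cI_j}\big(1-\bar\Phi(2\sqrt{\omega_v})\big).
\]
Since $\bar\Phi(2\sqrt\omega)\ge e^{-3\omega}$ for large $\omega$, summing over the active predictors gives
\begin{equation}\label{eq:kraft}
\sum_{v\in V}e^{-3\omega_v}\le K,\qquad\text{and hence}\qquad\sum_{v\in V}e^{-4\omega_v}\le Ke^{-\omega_{\min}} .
\end{equation}
Part (ii) now follows from $\p(|\xi_v|>3n_v)\le e^{-9\omega_v/2}$. Part (iii) follows from $\p(v\in B_0)\le e^{-\omega_v/(2\ell^2)}$ and a union bound over at most $p$ levels.

For (iv), take any $T\subseteq V$. One predictor carries at least a fraction $1/K$ of $\omega(T)$, and the $\xi_v$ of one predictor are independent. By~\eqref{eq:const},
\begin{equation}\label{eq:joint}
\p(T\subseteq B_0)\le e^{-\omega(T)/(2K\ell^2)}=e^{-8\omega(T)/t}.
\end{equation}

\noindent\textbf{Components.} A component with more than $t$ levels contains a core $T$ with exactly $t$ levels. If $b$ minimises $\omega_b$ over $T$, the bound~\eqref{eq:joint} is at most $e^{-4\omega_b}e^{-4\omega(T)/t}$. By~\eqref{eq:cores} and~\eqref{eq:kraft}, such a component exists with probability at most
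\[
\sum_be^{-4\omega_b}\sum_{x=1}^\infty\big(1+(2t\Lambda)^2x\big)^te^{-4(x-1)/t}\le Ce^{-\omega_{\min}} .
\]

\noindent\textbf{Condition~\eqref{eq:scatter}.} Suppose that it fails at $u$. Each term in its sum is below $1/(2t)$. So the sum of $H_{ub_1}\cdots H_{ub_t}$ over ordered tuples of distinct levels of $B_0$ is at least $\prod_{k=0}^{t-1}(\frac12-\frac k{2t})\ge(2t)^{-t}$. By Markov's inequality,~\eqref{eq:joint} and H\"older's inequality, this has probability at most
\[
(2t)^t\Big(\sum_bH_{ub}e^{-8\omega_b/t}\Big)^t\le(2t)^t\Lambda^{t-1}\sum_bH_{ub}e^{-8\omega_b}.
\]
By~\eqref{eq:sums}, the sum over $u$ is at most $(2t\Lambda)^t\sum_b\omega_be^{-8\omega_b}$. By~\eqref{eq:kraft}, this is at most $Ce^{-\omega_{\min}}$.
\end{proof}

\subsection{Cutting a Fractional Change into Local Pieces}

Let $\mu_i$ be distributions on the profiles of $\cA^*$. Call them \emph{consistent} if, for every $v\in V$, the law of $\beta_v$ under $\mu_i$ is the same for all $i\in\cJ_v$. Write $\theta_v$ for the probability that $\beta_v\ne\beta_v^*$, and $d_i=\sum_{v\in V_i}(\beta_v-\beta_v^*)$. Define
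\[
D=\sum_vn_v\theta_v,\qquad Q=\sum_i\E_{\mu_i}d_i^2,\qquad L=2\sum_i\epsilon_i\E_{\mu_i}d_i .
\]
For $S\subseteq V$, define $Q_S$ and $L_S$ in the same way, with $d_i$ replaced by $d_i^S=\sum_{v\in V_i\cap S}(\beta_v-\beta_v^*)$. Separation gives $d_i^2\ge(\Delta^2/K)\sum_{v\in V_i}\mathbb I(\beta_v\ne\beta_v^*)$. By~\eqref{eq:const},
\begin{equation}\label{eq:growth}
\frac\tau4\,Q\ge\frac{\tau\Delta^2}{4K}D\ge\frac{30D}{\ell}.
\end{equation}

\begin{lemma}\label{lem:cut}
Let the $\mu_i$ be consistent, and let $B$ be scattered with components $T_1,T_2,\ldots$. Suppose that $B$ contains every $v\in B_0$ with $\theta_v>0$. Then there are disjoint sets $S_k$ with $T_k\subseteq S_k\subseteq S(T_k)$ such that
\[
\sum_kQ_{S_k}\le Q+\frac{12D}\ell,\qquad L\le\sum_kL_{S_k}+\frac{4D}\ell .
\]
\end{lemma}

\begin{proof}
For $r\in[\ell]$, let $S_k^r=\{u:(\B H_r\B1_{T_k})_u\ge1\}$. Then $T_k\subseteq S_k^r\subseteq S(T_k)$.

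Fix a level $u$. The members of $B$ that reach $u$ are pairwise adjacent, so they lie in one component. Call its index $k(u)$, if there are any. By~\eqref{eq:scatter},
\begin{equation}\label{eq:others}
\sum_{k\ne k(u)}(\B H\B1_{T_k})_u<\tfrac12 .
\end{equation}
So $u\in S_k^r$ is possible only for $k=k(u)$. For each $r$, the sets $S_k^r$ are therefore disjoint.

Call $i\in\cJ_u$ \emph{cut at $u$} if $V_i$ meets some $S_k^r$ that does not contain $u$. The fraction of $i\in\cJ_u$ for which $V_i$ meets $S_k^r$ is at most
\[
(\B W\B1_{S_k^r})_u\le(\B W\B H_r\B1_{T_k})_u=(\B H_{r+1}\B1_{T_k})_u/\ell .
\]
By~\eqref{eq:others}, the indices $k\ne k(u)$ together cut a fraction at most $1/(2\ell)$. The index $k=k(u)$ cuts nothing if $(\B H_r\B1_{T_k})_u\ge1$. It cuts a fraction at most $1/\ell$ if $(\B H_{r+1}\B1_{T_k})_u<1$. By monotonicity, at most one value of $r$ falls in neither case.

Averaged over $r$, the number $\chi_u$ of observations cut at $u$ is thus at most $3n_u/\ell$. Choose $r$ with $\sum_u\theta_u\chi_u\le3D/\ell$, and set $S_k=S_k^r$.

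Consider an observation $i$ and a profile, and call $u\in V_i$ \emph{changed} if $\beta_u\ne\beta_u^*$. Suppose that $i$ is not cut at any changed level. Then every $S_k$ that meets $V_i$ contains all the changed levels. By disjointness, $\sum_k(d_i^{S_k})^2\le d_i^2$. In any case, $\sum_k(d_i^{S_k})^2\le4$ by~\eqref{eq:change}. Hence
\[
\sum_kQ_{S_k}\le Q+4\sum_u\theta_u\chi_u\le Q+12D/\ell .
\]
Finally, by consistency, $L-\sum_kL_{S_k}=2\sum_{v\notin\cup_kS_k}\xi_v\E(\beta_v-\beta_v^*)$. Each level in this sum lies outside $B$, so it has $\theta_v=0$ or $|\xi_v|\le n_v/\ell$. The right-hand side is thus at most $4D/\ell$.
\end{proof}

\subsection{Proof of Parts (a) and (b)}

Take $s=\sigma\sqrt{1+\tau}\le(1-\tau/2)\sigma_*$ and $\beps=\B y'-\bff^*$. By the assumption on $n_{\min}$, the event of Lemma~\ref{lem:event} has probability at least $1-\delta/2$. On this event,
\begin{equation}\label{eq:margin}
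2\beps^\top\B d\le(1-\tau/4)\|\B d\|_2^2\qquad\text{for the effect $\B d$ of every change}.
\end{equation}
Consider an optimal solution of~\eqref{eq:lp2} for the true active predictors and the rounding of $\cA^*$ to the $(1/\ell)$-grid. We identify each rounded value with the original one. The $\mu_i$ are consistent because $\cS$ contains all single levels. We will show that $D=0$.

\smallskip
\noindent\textbf{Local pieces.} Apply Lemma~\ref{lem:cut} with $B=B_0$. By~\eqref{eq:sums} and Lemma~\ref{lem:event}(iii), each halo $S(T_k)$ has at most $2\ell^2t\Lambda\log(ep)$ levels, so it belongs to $\cS$. By the constraints of~\eqref{eq:lp2}, $Q_{S_k}$ and $L_{S_k}$ are the expectations of $\|\B d^{S_k}\|_2^2$ and $2\beps^\top\B d^{S_k}$ under the single distribution $\mu_{S(T_k)}$. Each realisation of $\B d^{S_k}$ is zero or the effect of a change. So~\eqref{eq:margin} gives $L_{S_k}\le(1-\tau/4)Q_{S_k}$. Summing over $k$,
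\begin{equation}\label{eq:fracmargin}
L\le(1-\tau/4)Q+16D/\ell .
\end{equation}

\noindent\textbf{Grid error.} Let $\tilde d_i$ be $d_i$ computed with the rounded values, and let $e_i$ be $f_i^*$ minus its rounded version. Relative to the true assignment, the objective of~\eqref{eq:lp2} equals
\[
\sum_i\E_{\mu_i}\big[\tilde d_i^{\,2}-2\tilde d_ie_i-2\tilde d_i\epsilon_i\big].
\]
We have $|d_i|\le2$, $|\tilde d_i-d_i|\le1/\ell$ and $|e_i|\le1/(2\ell)$. So $\tilde d_i^{\,2}-2\tilde d_ie_i\ge d_i^2-7/\ell$. At the true profile, $\tilde d_i=d_i=0$ and there is no error. The probabilities of the other profiles, summed over $i$, are at most $D$. Also, by Lemma~\ref{lem:event}(ii),
\[
2\Big|\sum_i\epsilon_i\E_{\mu_i}(\tilde d_i-d_i)\Big|\le\frac2\ell\sum_v|\xi_v|\theta_v\le\frac{6D}\ell .
\]

\noindent\textbf{Conclusion.} The true assignment is feasible. Using~\eqref{eq:fracmargin} and then~\eqref{eq:growth},
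\[
0\ge Q-L-\frac{13D}\ell\ge\frac\tau4Q-\frac{29D}\ell\ge\frac D\ell .
\]
Thus $D=0$, every level receives its true value, and $\cG^*\in\cL$. Since $N\le Cq^K$, Lemma~\ref{lem:select} gives the rest of (a). Under the condition in (b), we then have $K(\widehat\cG)\le K^*$ and $nw(\widehat\cG)<\rho^2$. Hence $\widehat\cG=\cG^*$. \qed

\subsection{Proof of Part (c)}

Take $s=(1+\tau/2)\sigma_*$, so that $s/\sigma\le1-\tau/4$ and $\omega_{\min}\ge n_{\min}/\sigma^2$. Below, $o(1)$ tends to zero as $\omega_{\min}\to\infty$, at a rate depending only on $K$, $\Delta$ and $\tau$. Call a change \emph{local} if its support $F$ satisfies $T\subseteq F\subseteq S(T)$ for some core $T$.

\smallskip
\noindent\textbf{Step 1: there are many local changes.} The event of Lemma~\ref{lem:event} has probability at least $1/2$. On it, some change satisfies $2\beps^\top\B d\ge(1+\tau/4)\|\B d\|_2^2$. Apply Lemma~\ref{lem:cut} to the point masses at this change, with $B=B_0\cap F$. By~\eqref{eq:growth},
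\[
\sum_k(L_{S_k}-Q_{S_k})\ge L-Q-\frac{16D}\ell\ge\frac\tau4Q-\frac{16D}\ell>0 .
\]
The restriction of the change to $S_k$ is local, because $T_k\subseteq F$. So some local change has $2\beps^\top\B d>\|\B d\|_2^2$. A union bound gives the deterministic inequality
\[
\sum_{\text{local changes}}\exp\big\{-\|\B d\|_2^2/(8s^2)\big\}\ge\tfrac12 .
\]
Group the local changes by the integer $E=\lceil\|\B d\|_2^2/s^2\rceil\ge\Delta^2\omega_{\min}$. Since $\sum_{E\ge3}E^{-2}<1/2$, some group has at least $e^{(E-1)/8}/E^2$ members. We keep that group.

\smallskip
\noindent\textbf{Step 2: disjoint supports.} By~\eqref{eq:change}, each member has $|F|\le\omega(F)\le x$, where $x=KE/\Delta^2$. Suppose that its support contains a given level $u$. Its core then has $\omega(T)\le x$. The core also contains a level that reaches $u$, since $(\B H\B1_T)_u\ge1$ and $|T|\le t$. By~\eqref{eq:sums} and~\eqref{eq:cores}, the number of members whose support contains $u$ is at most
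\[
2t\Lambda\,\big(1+(2t\Lambda)^2x\big)^t\,(K+1)^{\Lambda x/\omega_{\min}}=e^{o(1)E}.
\]
A greedy choice therefore gives at least $e^{(1-o(1))E/8}$ members with disjoint supports.

\smallskip
\noindent\textbf{Step 3: weak correlations.} Let $\B d^1,\B d^2,\ldots$ be their effects. Disjointness and~\eqref{eq:change} give $\sum_l|d_i^l|\le2$ for every $i$. Every nonzero entry of an effect has magnitude at least $\Delta$, so
\[
\sum_l|\B d^{k\top}\B d^l|\le2\|\B d^k\|_1\le2\|\B d^k\|_2^2/\Delta .
\]
The squared norms agree within a factor of two. Thus each effect has absolute correlation above $1/E$ with at most $3E/\Delta$ others. A second greedy choice removes all such pairs. We then keep the fraction $\tau$ of the survivors, rounded down, that have the smallest supports.

This leaves $m\ge e^{(1-o(1))E/8}$ changes. Their supports are disjoint and contain at most $\tau|V|$ levels in total. Their effects have pairwise absolute correlations at most $1/E$.

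\smallskip
\noindent\textbf{Step 4: testing.} Apply a uniformly random subset of these $m$ changes to $\bbeta^*$, and generate the data with noise level $\sigma$. The rule most likely to identify the subset is least squares over the $2^m$ possibilities. It succeeds only if switching any one change on or off does not improve the fit. Given the subset, this requires
\[
Z_k\le\frac{\|\B d^k\|_2}{2\sigma}\le\Big(1-\frac\tau4\Big)\frac{\sqrt E}2\qquad\text{for all }k\in[m].
\]
Here the $Z_k$ are the standardised noise components along $\pm\B d^k$. Their correlations are at most $1/E$, so $\E\max_kZ_k\ge(1-o(1))\sqrt E/2$. By Gaussian concentration, the success probability is at most $e^{-cE}$.

At most $(K+1)!$ members of $\cZ(\cA^*)$ share a given pattern. Guessing among them turns an estimator of the pattern into an estimator of the subset. So any estimator of the pattern has average success probability at most $(K+1)!\,e^{-cE}$. This is at most $\delta$, because $E\ge\Delta^2n_{\min}/\sigma^2$. Some subset does no better than the average, which proves (c). \qed

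\section{Other Proofs}

\subsection{Proof of Proposition~\ref{prop:generic}}

The difference of the means of two distinct profiles is a linear form in the $K$ nonzero values. Its coefficients lie in $\{0,\pm1\}$ and are not all zero. Up to sign, there are fewer than $3^K/2$ such forms. Conditioning on all values but one that appears in the form shows that it lies in $(-\Delta,\Delta)$ with probability at most $2\phi\Delta$. A union bound finishes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Suppose that a mean equals $a$ or $a'$ with equal probability and is observed $k$ times. If $\pi$ is the posterior probability of $a$, then $\pi(1-\pi)\ge\min(\pi,1-\pi)/2$. The Bayes risk for the $k$ fitted values is therefore
\begin{equation}\label{eq:twopoint}
k(a-a')^2\,\E[\pi(1-\pi)]\ge\tfrac12k(a-a')^2\,\bar\Phi\big(|a-a'|\sqrt k/(2\sigma)\big).
\end{equation}

\noindent\textbf{Part 1.} Fix the coefficients of the other predictors. Give the levels of predictor $j_r$ independent values, uniform on two members $a,a'$ of $A_r$. The problem splits over the levels. Since $\Delta\le|a-a'|\le2$, summing~\eqref{eq:twopoint} gives the first inequality. The second follows from $x^2\bar\Phi(x)\gtrsim e^{-x^2}$ for $x\ge1$.

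\smallskip
\noindent\textbf{Part 2.} Let the profiles $\B a\ne\B a'$ have equal means, and suppose that $a_1\ne a_1'$. Take $g$ predictors, each with levels $0,\ldots,k$. Observe every cell $(l,\ldots,l)$ exactly $D$ times. For $l\ge1$, also observe the cell $(l,0,\ldots,0)$ once.

Give the levels numbered $0$ the value zero. For each $l\ge1$, give the levels numbered $l$ the profile $\B a$ or $\B a'$, independently and uniformly. Only the single observation at $(l,0,\ldots,0)$ carries information about this choice. By~\eqref{eq:twopoint}, the Bayes risk is at least $\frac k2(a_1-a_1')^2\,\bar\Phi(|a_1-a_1'|/(2\sigma))$. \qed

\subsection{Proof of Proposition~\ref{prop:crit}}

At most $p^{2k}$ changes have a support of size $k$. By~\eqref{eq:change}, each has $\|\B d\|_2^2\ge k\Delta^2n_{\min}/K$. So the maximum in~\eqref{eq:crit} exceeds $x\sqrt{K/(\Delta^2n_{\min})}$ with probability at most $\sum_{k\ge1}p^{2k}e^{-kx^2/2}$. For $x^2\ge8\log p$, this is at most $2e^{-x^2/4}$. Integrating over $x$ gives $1/\sigma_*\lesssim\sqrt{K\log(p)/(\Delta^2n_{\min})}$. \qed

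\end{document}
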